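# The Sample Complexity of Measuring Utility Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is utility calibrated when the utility it leads a user to expect agrees with the utility the user receives. Hegazy, Jordan and Dieuleveut (2025) call a class of utilities *interactively measurable* if one sample of polynomial size suffices to estimate the calibration error of all its members. They prove that small Rademacher complexity is sufficient. We give a necessary and sufficient condition, and we determine the sample complexity of every utility class, up to a polylogarithmic factor in $1/\varepsilon$ and a constant factor in the accuracy $\varepsilon$. The answer involves a new *anchored* dimension and can be far below the Rademacher bound. For monotone rank utilities on $C$ classes and predictions of confidence at least $1-\eta$, it is $\tilde O((1+\eta C)/\varepsilon^2)$ rather than $\tilde O(C/\varepsilon^2)$. We also show that no estimator substantially outperforms the empirical one on any class, and that the distribution of errors across any class can be estimated at a dimension-free rate.

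## 1 INTRODUCTION

A decision maker who relies on a probabilistic classifier needs to take its forecasts at face value. For instance, among patients for whom a model predicts a given benefit from treatment, the average benefit should be close to that prediction. Utility calibration (Hegazy et al., 2025) formalizes this requirement for many classes. Let $\mathcal Y=\{e_1,\dots,e_C\}$, let $f:\mathcal X\to\Delta^{C-1}$ be a predictor, and let $u:\Delta^{C-1}\times\mathcal Y\to[-1,1]$ be a utility. At a prediction–outcome pair $z=(p,y)$, the *predicted utility* and the *residual* are
$$v_u(z)=\sum_{j=1}^C p_j\,u(p,e_j),\qquad r_u(z)=u(p,y)-v_u(z)\in[-2,2].$$
If $D$ is the law of $(f(X),Y)$, the utility calibration error is
$$\mathrm{UC}(D,u)=\sup_{I\text{ interval}}\big|\mathbb E_D[r_u\mathbf 1\{v_u\in I\}]\big|.$$
Replacing $D$ by the empirical measure of a sample $S\sim D^n$ gives the *empirical estimator* $\mathrm{UC}(S,u)$. For one utility, its error is $O(n^{-1/2})$ regardless of $C$. A model with many users calls for a guarantee over a whole class $\mathcal U$.

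**Definition 1.1** (Interactive Measurability; Hegazy et al., 2025, Definition 4.2). Let $n^*(\varepsilon,\delta)$ be the least $n\ge1$ for which some estimator $\widehat E$ satisfies, for every $D$,
$$\mathbb P_{S\sim D^n}\Big\{\sup_{u\in\mathcal U}|\widehat E(u;S)-\mathrm{UC}(D,u)|\le\varepsilon\Big\}\ge1-\delta .$$
The class $\mathcal U$ is *interactively measurable* if $n^*(\varepsilon,\delta)$ is bounded by a polynomial in $C$, $1/\varepsilon$ and $1/\delta$. We write $n^*(\varepsilon)=n^*(\varepsilon,1/10)$.

The main guarantee of Hegazy et al. uses the Rademacher complexity of $\mathcal G_{\mathcal U}=\{r_u\mathbf 1\{v_u\in I\}:u\in\mathcal U,\ I\text{ an interval}\}$. With probability at least $1-\delta$,
$$\sup_{u\in\mathcal U}|\mathrm{UC}(S,u)-\mathrm{UC}(D,u)|\le2\,\mathfrak R_n(\mathcal G_{\mathcal U})+O\Big(\sqrt{\log(2/\delta)/n}\Big).\tag{1.1}$$
They bound $\mathfrak R_n(\mathcal G_{\mathcal U})$ by a sum of $C$ coordinate-wise complexities, and show that $\tilde O(C/\varepsilon^2)$ samples suffice for linear and rank-based utilities (their Theorem B.4 and Corollaries B.5, B.9 and B.10).

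This argument controls every interval, although only the largest value enters $\mathrm{UC}$. It leaves open which classes are interactively measurable, how many samples they need, and whether another estimator would do better.

**Contributions and outline:** After reviewing earlier work in Section 2, we answer these three questions in Section 3. Theorem 3.3 expresses the sample complexity of an arbitrary class through one combinatorial quantity, with a lower bound valid for all estimators. Corollary 3.4 characterizes interactive measurability, and Theorem 3.5 shows that the empirical estimator is always near-optimal. Examples show that (1.1) can overstate the sample size by a factor of order $C$, or be vacuous for a measurable class. In Section 4, we remove the uniform convergence hypothesis from the guarantee of Hegazy et al. on the distribution of errors. All proofs are in the appendix.

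**Notation:** Distributions live on $\mathcal Z=\mathcal P\times\mathcal Y$, where $\mathcal P\subseteq\Delta^{C-1}$ is the set of possible predictions. Our theorems hold for any $\mathcal P$, such as the range of $f$, and the default is the whole simplex. We identify samples with their empirical measures and write $Q(g)=\int g\,dQ$. By continuity of measure, $\mathrm{UC}$ is the same whether all intervals or only closed ones are allowed. The letters $K$ and $c$ denote positive absolute constants that may change from line to line. Suprema over $\mathcal U$ are assumed to be random variables.

## 2 RELATED WORK

Three lines of work are relevant to our results.

First, **decision-oriented calibration measures** restrict attention to errors that affect a user. They include decision calibration (Zhao et al., 2021) and binary cutoff calibration (Rossellini et al., 2025). Utility calibration extends the latter, and Hegazy et al. (2025) is the work closest to ours. Futami et al. (2026) refine it along a label hierarchy, with a finite-sample guarantee for finite utility classes. Both papers give sufficient conditions for estimation.

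Second, **lower bounds for auditing** concern a single number, the worst-case error over a class. Gopalan et al. (2024) prove exponential sample lower bounds for full multiclass calibration and computational hardness for decision calibration. Tang et al. (2025) show that testing decision calibration in dimension $d$ requires $\Omega(\sqrt d)$ samples. For binary outcomes, Gopalan et al. (2025) characterize the testing of calibration decision loss by a VC dimension, up to a quadratic gap. Okoroafor (2026) gives upper and lower bounds for estimating multicalibration errors.

Third, **combinatorial dimensions** characterize uniform convergence of means. For real-valued functions, the relevant one is the fat-shattering dimension (Kearns and Schapire, 1994; Alon et al., 1997). We use a covering bound that follows from Rudelson and Vershynin (2006), and we prove it by the disambiguation argument of Alon et al. (2021). The idea of fixing one argument of a pairwise relation before taking a VC dimension appears in Livni and Mansour (2019).

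These results do not settle our problem, because $\mathrm{UC}(D,u)$ is not a mean. Maximizing over intervals can hide the complexity of $\mathcal G_{\mathcal U}$. Moreover, empirical estimators of other nonlinear functionals, such as the $L_1$ distance, are known to be suboptimal (Jiao et al., 2018).

## 3 CHARACTERIZING INTERACTIVE MEASURABILITY

### 3.1 Two Dimensions of a Utility Class

Sort the outcomes by predicted utility and accumulate their residuals, weighted by their probabilities. Then $\mathrm{UC}(D,u)$ is the maximum of the resulting path minus its minimum. A utility influences this path through the residuals and through the order, and we define one dimension for each. The first is the usual fat-shattering dimension.

**Definition 3.1** (Residual Dimension). For $s>0$, $\mathrm{fat}(s)$ is the supremum of the integers $d$ for which there are $z_1,\dots,z_d\in\mathcal Z$ and levels $w_1,\dots,w_d\in\mathbb R$ with the following property. For every $A\subseteq[d]$, some $u\in\mathcal U$ has $r_u(z_i)\ge w_i+s$ for $i\in A$ and $r_u(z_i)\le w_i-s$ for $i\notin A$.

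**Definition 3.2** (Anchored Dimension). For $0<\gamma\le s$, $\mathrm{anc}(s,\gamma)$ is the supremum of the integers $d$ for which there are signs $\xi,\kappa\in\{\pm1\}$, points $z_1,\dots,z_d\in\mathcal Z$ and an *anchor* $z_0\in\mathcal Z$ with the following property. For every $A\subseteq[d]$, some $u\in\mathcal U$ has
$$\xi r_u(z_0)\le-\gamma,\qquad \xi r_u(z_i)\ge s\ \text{ for all }i\in[d],\qquad\{i\in[d]:\kappa v_u(z_i)<\kappa v_u(z_0)\}=A .$$

Each dimension is $0$ if no such configuration exists. We combine them as
$$V(\varepsilon)=\max\Big\{1,\ \sup_{s\ge\varepsilon}s^2\,\mathrm{fat}(s),\ \sup_{s\ge\gamma\ge\varepsilon}s\gamma\,\mathrm{anc}(s,\gamma)\Big\}.$$

In words, the order matters only when points move past a point whose residual has the opposite sign. The weight $s\gamma$ has a simple interpretation. An anchor of size $\gamma$ can offset residuals of size $s$ only if their total probability is of order at most $\gamma/s$, and these contribute variance $s^2\cdot\gamma/s$.

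### 3.2 Sample Complexity

**Theorem 3.3** (Sample Complexity of Interactive Measurability). There is an absolute constant $K$ such that the following hold for every utility class $\mathcal U$ and all $\varepsilon,\delta\in(0,1)$.

(i) If
$$n\ge K\,\frac{V(\varepsilon/K)\log^6(e/\varepsilon)+\log(1/\delta)}{\varepsilon^2},$$
then, for every $D$, $\ \sup_{u\in\mathcal U}|\mathrm{UC}(S,u)-\mathrm{UC}(D,u)|\le\varepsilon$ with probability at least $1-\delta$.

(ii) Conversely,
$$n^*(\varepsilon)+\frac1{\varepsilon^2}\ \ge\ \frac{V(K\varepsilon)}{K\varepsilon^2}.$$

The number of classes enters only through $V$. Part (ii) applies to all estimators and loses no logarithmic factor. Its additive term $1/\varepsilon^2$ is already the cost of measuring the top-class utility alone (Appendix B.4).

If $d=\max\{\mathrm{fat}(\varepsilon),\mathrm{anc}(\varepsilon,\varepsilon)\}$, then $\varepsilon^2d\le V(\varepsilon)\le1+4d$. Theorem 3.3 therefore gives an exact criterion.

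**Corollary 3.4** (Characterization). A utility class is interactively measurable if and only if $\mathrm{fat}(\varepsilon)$ and $\mathrm{anc}(\varepsilon,\varepsilon)$ are bounded by a polynomial in $C$ and $1/\varepsilon$.

The next result compares the empirical estimator directly with the best one, without logarithmic loss. It is also the first step in the proof of the lower bound.

**Theorem 3.5** (The Empirical Estimator Is Always Near-Optimal). For every $\mathcal U$, every $D$ and every $n\ge2n^*(\varepsilon)$, with probability at least $1-\delta$,
$$\sup_{u\in\mathcal U}|\mathrm{UC}(S,u)-\mathrm{UC}(D,u)|\le4\varepsilon+\frac{19+\sqrt{8\log(1/\delta)}}{\sqrt n}.$$

### 3.3 Examples of Utility Classes

For $\theta\in[-1,1]^C$, the linear utility is $u(p,e_j)=\theta_j$. The rank-based utility is $u(p,e_j)=\theta_{\mathrm{rank}(p,j)}$, where rank $1$ is the most probable class and ties are broken by index. These form the classes $\mathcal U_{\rm lin}$ and $\mathcal U_{\rm rank}$. The experiments of Hegazy et al. use the subclass $\mathcal U_{\rm mon}\subset\mathcal U_{\rm rank}$ with $\theta_1\ge\dots\ge\theta_C$. The claims below are proved in Appendix B.4.

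**Example 3.6** (Monotone Rank Utilities and Confident Predictors). Let $C\ge4$, $0<\eta\le1/2$ and $\mathcal P=\{p:\max_jp_j\ge1-\eta\}$. For $\mathcal U_{\rm mon}$,
$$V(\varepsilon)\le64+4\eta C\,\mathbf 1\{\varepsilon\le2\eta\},\qquad V(\varepsilon)\ge\eta(C-3)/4\ \text{ if }\varepsilon\le\eta/2 .$$
Up to logarithms in $1/\varepsilon$, $(1+\eta C)/\varepsilon^2$ samples therefore suffice, and they are necessary when $\varepsilon\le c\eta$.

For every $\eta>0$, however, some $D$ has $\mathfrak R_n(\mathcal G_{\mathcal U})\ge c\min\{1,\sqrt{C/n}\}$. At $\eta=1/C$, the sample complexity is thus dimension-free, while (1.1) still requires $\Omega(C/\varepsilon^2)$ samples.

**Example 3.7** (Unrestricted Predictors). For $C\ge2$, $\varepsilon\le c$ and $\delta\le1/10$, each of $\mathcal U_{\rm lin}$, $\mathcal U_{\rm rank}$ and $\mathcal U_{\rm mon}$ has
$$n^*(\varepsilon,\delta)=\Theta\big((C+\log(1/\delta))/\varepsilon^2\big).$$
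The dependence on $C$ in the lower bound comes from Theorem 3.3. Removing the logarithms from the upper bound needs only standard chaining.

**Example 3.8** (Class-Wise Utilities). The $C$ utilities $u_j(p,y)=\mathbf 1\{y=e_j\}$ have $V(\varepsilon)\le2$. Their sample complexity is bounded independently of $C$, whereas a union bound costs $\log C$.

**Example 3.9** (Rademacher Control Is Not Necessary). Let $C\ge3$ and $u_b(p,e_j)=b(p)-\mathbf 1\{p_j=0\}$, where $b$ ranges over all measurable functions into $[0,1]$. Then $V\equiv1$, yet some $D$ has $\mathfrak R_n(\mathcal G_{\mathcal U})=1/2$ for all $n$.

**Example 3.10** (Simple Residuals Are Not Sufficient). Let $C=2$ and $u_b(p,y)=b(p_1)+\frac12\mathbf 1\{y=e_1\}$, where $b$ ranges over $1$-Lipschitz functions into $[-\frac12,\frac12]$. All these utilities have the same residual. Still, $\mathrm{anc}(\frac14,\frac14)=\infty$, so the class is not interactively measurable.

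## 4 EVALUATING THE DISTRIBUTION OF ERRORS

Hegazy et al. evaluate a predictor by drawing $u_1,\dots,u_M$ from a distribution $\mathcal D_{\mathcal U}$ on utilities, independently of $S$. They plot the empirical CDF $\widehat F$ of the values $\mathrm{UC}(S,u_m)$ as a proxy for
$$F(t)=\mathbb P_{u\sim\mathcal D_{\mathcal U}}\{\mathrm{UC}(D,u)\le t\}.$$
Their Theorem B.11 assumes a uniform estimation error $\varepsilon_{\rm stat}$ and contains the term $\sqrt{2\varepsilon_{\rm stat}}$. For $\mathcal U_{\rm lin}$ and $\mathcal U_{\rm rank}$, this term is $\tilde O((C/n)^{1/4})$. A short averaging argument removes both the assumption and the dependence on $C$.

**Theorem 4.1** (Dimension-Free eCDF Guarantee). For every $\mathcal U$, $\mathcal D_{\mathcal U}$ and $D$, with probability at least $1-\delta_S-\delta_M$,
$$\|F-\widehat F\|_{L^2([0,2])}\le\frac{\big(16+\sqrt{8\log(1/\delta_S)}\big)^{1/2}}{n^{1/4}}+\sqrt{\frac{\log(2/\delta_M)}M}.$$
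No estimator improves on the rate $n^{-1/4}$ in general.

In conclusion, the cost of measuring a utility class is set by its residuals and by how it orders residuals of opposite signs. Our characterization is statistical and worst-case over $D$, and it does not address the computational problem of finding the worst utility. We have not determined the best power of the logarithm in Theorem 3.3(i).

---

# Supplementary Materials

## Organization of the Appendix

Appendix A collects known tools. Appendix B proves Theorem 3.5 (B.1), the two parts of Theorem 3.3 (B.2 and B.3), the claims in the examples (B.4), and Theorem 4.1 (B.5).

## A Standard Tools

Define the pseudometric $\rho(Q,Q')=\sup_{u\in\mathcal U}|\mathrm{UC}(Q,u)-\mathrm{UC}(Q',u)|$, which is at most $2$.

**Result 1** (Hegazy et al., 2025, proof of Lemma 3.3). For every $u$ and $D$, $\ \mathbb E|\mathrm{UC}(S,u)-\mathrm{UC}(D,u)|\le16/\sqrt n$.

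Indeed, an interval is a difference of two half-lines, and symmetrization and Doob's inequality bound the expected maximal deviation over half-lines by $8/\sqrt n$.

Let $S'$ be an independent copy of $S$. Applying Result 1 to $S'$ for each $u$ gives
$$\mathbb E\rho(S,D)\le\mathbb E\rho(S,S')+16/\sqrt n.\tag{A.1}$$
Changing one sample point changes each $\mathrm{UC}(S,u)$ by at most $4/n$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\rho(S,D)\le\mathbb E\rho(S,D)+\sqrt{8\log(1/\delta)/n}.\tag{A.2}$$

**Result 2** (Sauer's Lemma). For real $d>0$, let $\lambda(d)=1+\log(1+m/d)$. A family of subsets of $[m]$ with VC dimension at most $d$ has at most $\sum_{i\le d}\binom mi\le e^{d\lambda(d)}$ members. In particular, for each $\beta>0$ there is $c_\beta>0$ such that any family of at least $2^{\beta m}$ subsets shatters at least $c_\beta m$ points.

We claim no novelty for the following lemma (see Section 2), and we prove it in the form we need.

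**Lemma A.1** (Sup-Norm Covers). Let $\mathcal F\subseteq[-2,2]^m$ and $V,t>0$. Suppose that the fat-shattering dimension of $\mathcal F$ at every scale $s\ge t/2$ is at most $V/s^2$. Then $\mathcal F$ has a sup-norm cover of radius $t$ and log-cardinality at most $K(V/t^2)\log^2(e+mt^2/V)$.

*Proof.* First let $\mathcal F'\subseteq w+[-R,R]^m$ have dimension at most $d$ at scale $R/2$. Give $g\in\mathcal F'$ the label $\pm$ at coordinate $i$ if $\pm(g_i-w_i)\ge R/2$, and no label otherwise. For $\mathcal H\subseteq\mathcal F'$, let $\mathcal H_{i,\pm}$ consist of its members with label $\pm$ at $i$. Let $\mathrm{sh}(\mathcal H)$ count the coordinate sets on which $\mathcal H$ realizes all label patterns, where the empty set counts if $\mathcal H\ne\emptyset$.

A set $T$ counted for $\mathcal H_{i,+}$ or $\mathcal H_{i,-}$ omits $i$ and is counted for $\mathcal H$. If it is counted for both, then $T\cup\{i\}$ is also counted for $\mathcal H$. Hence
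$$\mathrm{sh}(\mathcal H)\ge\mathrm{sh}(\mathcal H_{i,+})+\mathrm{sh}(\mathcal H_{i,-}),\qquad\text{and also}\qquad\mathrm{sh}(\mathcal F')\le e^{d\lambda(d)}.$$

Given $g$, start from $\mathcal H=\mathcal F'$ and scan $i=1,\dots,m$. Guess the sign $b$ maximizing $\mathrm{sh}(\mathcal H_{i,b})$, with ties going to $+$. If $g$ has label $-b$, record a mistake, set $o_i=-b$, and replace $\mathcal H$ by $\mathcal H_{i,-b}$. Otherwise set $o_i=b$.

The vector $g$ stays in $\mathcal H$, and each mistake at least halves $\mathrm{sh}(\mathcal H)$. There are thus at most $2d\lambda(d)$ mistakes. Their positions determine $o$, so $o$ takes at most $\exp(2d\lambda(d)^2)$ values. As $o$ contradicts no label of $g$, we have $\|g-w-Ro/4\|_\infty\le3R/4$.

Now let $R_k=(4/3)^kt$. Starting from $R_k\ge2$, apply this step inside every ball to pass from radius $R_k$ to $R_{k-1}$, until the radius is $t$. At radius $R_k$ we may take $d_k=(9/16)^kd_0$, where $d_0=4V/t^2$. Since $\lambda(d_k)\le(1+k)\lambda(d_0)$, the total log-cardinality is at most $\sum_k2d_k\lambda(d_k)^2\le Kd_0\lambda(d_0)^2$. ∎

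## B Proofs

### B.1 Proof of Theorem 3.5

As in classical no-free-lunch arguments, we treat a random sample as the unknown distribution. Let $m=n^*(\varepsilon)$, fix an estimator attaining it, and let $a\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$. Draw $S\sim D^n$ and independent uniform indices $i_1,\dots,i_m\in[n]$. Using only the indices, choose a set $A$ of size $a$ containing them. Obtain $S^A$ from $S$ by redrawing all points outside $A$ from $D$.

Each of $S$ and $S^A$ is independent of the indices. The points at positions $i_1,\dots,i_m$ are therefore i.i.d. from $S$ given $S$, and these same points are i.i.d. from $S^A$ given $S^A$. Run the estimator on them. With probability at least $8/10$, it is $\varepsilon$-accurate for both empirical measures, so $\rho(S,S^A)\le2\varepsilon$. Given the indices, the law of $\rho(S,S^A)$ depends only on $a$. The bound thus holds for every fixed $A$ of size $a$.

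Redraw the second half of $S$, and then the first half. The result $S'$ is independent of $S$, and $\rho(S,S')\le4\varepsilon$ with probability at least $6/10$. This quantity depends on $2n$ independent points with bounded differences $4/n$, so its variance is at most $8/n$ by the Efron–Stein inequality. A mean is within one standard deviation of a median, so $\mathbb E\rho(S,S')\le4\varepsilon+3/\sqrt n$. By (A.1),
$$\mathbb E\rho(S,D)\le4\varepsilon+19/\sqrt n,\tag{B.1}$$
and (A.2) completes the proof. ∎

### B.2 Proof of Theorem 3.3(i)

Set $\alpha=\varepsilon/400$, $V=V(\alpha/2)$ and $L=\log(e+n/V)$. Let $s_k=3^k\alpha$, and let $J$ be the first index with $s_J\ge2$. Put $\tau=K_1VL^2/n$, for an absolute constant $K_1$ chosen in Step 2. We have $J=O(\log(1/\alpha))$, and $x\mapsto\log^2(e+x)/x$ is decreasing. For $K$ large enough, the hypothesis on $n$ therefore gives
$$n\ge V/\alpha^2,\qquad\tau\le\alpha^2/J^4.\tag{B.2}$$

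We bound $\mathbb E\rho(S,S')$. Fix the points $Z_i,Z_i'$ of the two samples, and let $W$ be the set of all of them. Exchange each pair independently with probability $1/2$, and call the resulting empirical measures $P$ and $P'$. Then
$$(P-P')(h)=\frac1n\sum_i\sigma_i\big(h(Z_i)-h(Z_i'))$$
for independent uniform signs $\sigma_i$, while $P+P'$ is fixed. All functions below are restricted to $W$.

**Step 1: Layers of the residual.** For $k<J$, Lemma A.1 gives an $s_k$-cover of the residuals with log-cardinality at most $KVL^2/s_k^2$. For $k=J$, use $\{0\}$. Given $u$, let $\pi_k$ be a cover element within $s_k$ of $r_u$. For $\xi\in\{\pm1\}$, define
$$a_k^\xi=(\xi\pi_k-2s_k)_+,\qquad\ell_k^\xi=a_k^\xi-a_{k+1}^\xi,\qquad\tilde r=a_0^+-a_0^- .$$
We have $(\xi r_u-3s_k)_+\le a_k^\xi\le(\xi r_u-s_k)_+$ and $a_J^\xi=0$. It follows that
$$0\le\ell_k^\xi\le8s_k,\qquad\sum_{k<J}\ell_k^\xi=a_0^\xi,\qquad\xi r_u>s_k\text{ wherever }\ell_k^\xi>0,\qquad\|\tilde r-r_u\|_\infty\le3\alpha.$$
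As $u$ and $\xi$ vary, the layer $\ell_k^\xi$ takes at most $\exp(KVL^2/s_k^2)$ values.

**Step 2: Concentration for anchored windows.** A *$(u,\xi,j)$-cut* is $\emptyset$, $W$, or a set $\{z:v_u(z)\bowtie v_u(z_0)\}$, where $\bowtie$ is one of $<,\le,>,\ge$ and $z_0\in W$ satisfies $\xi r_u(z_0)<-s_j$. For $0\le j,k<J$, let $\gamma=\min\{s_j,s_k\}$ and
$$\mathcal H_{jk}=\big\{\ell_k^\xi\,\mathbf 1_{B\cap B'}:\ u\in\mathcal U,\ \xi\in\{\pm1\},\ B\text{ and }B'\text{ are }(u,\xi,j)\text{-cuts}\big\}.$$

Fix $\xi$, the layer, the anchor and the relation, and let $u$ range over the compatible utilities. On the support of the layer, the resulting cuts have VC dimension at most $\mathrm{anc}(s_k,\gamma)\le V/(s_k\gamma)$. This is Definition 3.2, applied to complements when the relation is not strict.

There are at most $8n$ choices of anchor and relation. Use Result 2, together with $\gamma\le s_k<2$ and $\log n\le2VL$, to obtain
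$$\log|\mathcal H_{jk}|\le KVL^2/(s_k\gamma).$$

For $h\in\mathcal H_{jk}$, write $\mu=(P+P')(h)$. Since $0\le h\le8s_k$, we have $\sum_i(h(Z_i)-h(Z_i'))^2\le8s_kn\mu$. By Hoeffding's inequality,
$$|(P-P')(h)|\le4\sqrt{\tau\mu/\gamma}$$
fails with probability at most $2\exp(-n\tau/(s_k\gamma))=2\exp(-K_1VL^2/(s_k\gamma))$. By (B.2), $L\ge\log(1/\alpha)$. For $K_1$ large, the inequality thus holds for all $j,k,h$ on an event $\mathcal E$ of probability at least $1-\alpha$.

Suppose that $\mathcal E$ holds and $\min\{P(h),P'(h)\}\le8\gamma$. Since $\tau\le\gamma^2$, we get $\mu\le16\gamma+4\sqrt{\gamma\mu}$, and hence $\mu\le49\gamma$. Therefore, on $\mathcal E$,
$$h\in\mathcal H_{jk},\quad\min\{P(h),P'(h)\}\le8\min\{s_j,s_k\}\quad\Longrightarrow\quad|(P-P')(h)|\le28\sqrt\tau.\tag{B.3}$$
Taking $j=k$ and $B=B'=W$, and summing over $k$, gives
$$|(P-P')(a_0^\xi)|\le28J\sqrt\tau.\tag{B.4}$$

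**Step 3: An optimal threshold splits into anchored windows.** Assume $\mathcal E$ and fix $u$. Discard the points where $\tilde r=0$, since all layers vanish there. At each remaining point, $r_u$ has the sign of $\tilde r$ and $|r_u|>\alpha$. Group these points into blocks $G_1,\dots,G_m$ of equal $v_u$, in increasing order, and set
$$M_\pm(Q)=\max_{0\le i\le m}\pm Q(\tilde r\,\mathbf 1_{G_1\cup\dots\cup G_i}).$$
For $Q\in\{P,P'\}$, the range of these partial sums is $M_+(Q)+M_-(Q)$, which is within $3\alpha$ of $\mathrm{UC}(Q,u)$. We claim that
$$M_+(P)-M_+(P')\le84J^2\sqrt\tau.\tag{B.5}$$

Take a maximizer $i$ for $M_+(P)$. While $0<i<m$ and $G_i\cup G_{i+1}$ has only positive residuals, increase $i$. While it has only negative residuals, decrease $i$. These moves preserve optimality and never reverse direction. We end with $i\in\{0,m\}$, or with both signs present in $G_i\cup G_{i+1}$.

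If $i=0$, the claim is trivial, and if $i=m$, it follows from (B.4). Otherwise let $G=G_1\cup\dots\cup G_i$ and $B_0=G_{i+1}\cup\dots\cup G_m$, and write
$$\tilde r\,\mathbf 1_G=a_0^+-a_0^+\mathbf 1_{B_0}-a_0^-\mathbf 1_G.\tag{B.6}$$

Consider the second term. A point of $G_i\cup G_{i+1}$ with negative residual anchors a $(u,+,0)$-cut that agrees with $B_0$ on the remaining points. For $j\ge1$, choose a point of $B_0$ with $r_u<-s_j$ and smallest $v_u$. Let $B_j$ be the union of its block and all later blocks, or $\emptyset$ if there is no such point. Then $B_0\supseteq B_1\supseteq\dots\supseteq B_J=\emptyset$, and
$$a_0^+\mathbf 1_{B_0}=\sum_{j,k<J}h_{jk},\qquad h_{jk}=\ell_k^+\mathbf 1_{B_j\setminus B_{j+1}}\in\mathcal H_{jk}.$$

The blocks of $B_0\setminus B_{j+1}$ directly follow $G$, so optimality gives $P(\tilde r\,\mathbf 1_{B_0\setminus B_{j+1}})\le0$. On those blocks, $r_u\ge-s_{j+1}$. Hence
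$$P(h_{jk})\le P(a_0^+\mathbf 1_{B_0\setminus B_{j+1}})\le P(a_0^-\mathbf 1_{B_0\setminus B_{j+1}})\le3s_j .$$
Also $P(h_{jk})\le8s_k$. So (B.3) applies to every $h_{jk}$, and $|(P-P')(a_0^+\mathbf 1_{B_0})|\le28J^2\sqrt\tau$.

The third term is the mirror image under $(r_u,v_u)\mapsto(-r_u,-v_u)$. A point of $G_i\cup G_{i+1}$ with positive residual anchors $G$. The later anchors are the last points of $G$ with $r_u>s_j$. Optimality gives $P(\tilde r\,\mathbf 1_T)\ge0$ for every final segment $T$ of the blocks of $G$, so the same bound follows.

Together with (B.4) and (B.6), these two bounds prove (B.5).

**Step 4: Conclusion.** The argument is symmetric in $P,P'$ and in the sign of the residual. On $\mathcal E$, (B.2) therefore gives
$$\rho(P,P')\le6\alpha+168J^2\sqrt\tau\le174\alpha.$$
Hence $\mathbb E\rho(S,S')\le176\alpha$, and (A.1) gives $\mathbb E\rho(S,D)\le192\alpha\le\varepsilon/2$. Apply (A.2) to finish. ∎

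### B.3 Proof of Theorem 3.3(ii)

Assume $n^*(\varepsilon)<\infty$, and let $n=\max\{2n^*(\varepsilon),\lceil\varepsilon^{-2}\rceil\}$. Then $n\varepsilon^2\ge1$, and (B.1) gives $\mathbb E\rho(S,D)\le23\varepsilon$ for every $D$. It suffices to show that $V(K\varepsilon)\le Kn\varepsilon^2$.

Call $g=\pm r_u\mathbf 1\{v_u\in I\}$ an *optimal witness* for $D$ if $D(g)=\mathrm{UC}(D,u)$. Although $\mathcal G_{\mathcal U}$ may be very rich, the optimal witnesses cannot be.

**Lemma B.1** (Optimal Witnesses). Let $D$ be finitely supported, with distinct atoms $z_1,\dots,z_d$ of masses $m_1,\dots,m_d$, and possibly other atoms. Let $w_i\in\mathbb R$ and $b_i>0$. Suppose that for every $A\subseteq[d]$, some optimal witness $g_A$ satisfies $g_A(z_i)\ge w_i+b_i$ for $i\in A$ and $g_A(z_i)\le w_i$ for $i\notin A$. Then
$$\sum_{i=1}^db_i\min\{m_i,\sqrt{m_i/n}\}\le100\,\varepsilon .$$

*Proof.* Every optimal witness satisfies $(S-D)(g)\le\rho(S,D)$. Extend $S$ to an infinite i.i.d. sequence. Let $\tilde S$ put mass $1/n$ on each of its first $N$ points, where $N\sim\mathrm{Poisson}(n)$ is independent. Since $|g|\le2$, we have $|(\tilde S-S)(g)|\le2|N-n|/n$, and this bound has mean at most $2\varepsilon$.

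Let $N_i$ count the occurrences of $z_i$ among these $N$ points, and take $A=\{i:N_i>nm_i\}$. The counts at all other atoms are independent of $A$, so they contribute zero in expectation. Therefore
$$25\varepsilon\ge\mathbb E(\tilde S-D)(g_A)=\frac1n\sum_i\mathbb E\big[(N_i-nm_i)(g_A(z_i)-w_i)\big]\ge\frac1n\sum_ib_i\,\mathbb E(N_i-nm_i)_+ .$$
A centered Poisson variable $X$ with variance $\nu$ has fourth moment $\nu+3\nu^2$. Hölder's inequality gives $\mathbb EX_+=\frac12\mathbb E|X|\ge\nu/(2\sqrt{1+3\nu})\ge\frac14\min\{\nu,\sqrt\nu\}$. ∎

Definitions 3.1 and 3.2 constrain each residual from one side only. The next lemma supplies control from the other side.

**Lemma B.2** (Regularization). There is an absolute integer $K_2$ with the following property. Let utilities $u_A$ be indexed by at least $2^{d/2}$ subsets $A\subseteq[d]$. Suppose that the residual class, restricted to $z_1,\dots,z_d$, satisfies $t^2\,\mathrm{fat}(t)\le2s^2d$ for all $t\ge s$. Then some subfamily has index sets that shatter at least $cd$ points, and residuals that differ by at most $K_2s$ at every $z_i$.

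*Proof.* Apply Lemma A.1 with $V=2s^2d$ and radius $K_2s/2$, where $K_2\ge4$. The cover has log-cardinality at most $K(d/K_2^2)\log^2(e+K_2^2)$. For $K_2$ large, it has at most $2^{d/4}$ elements. Then at least $2^{d/4}$ indices share a cover element, and Result 2 applies. ∎

**Step 1: The residual dimension.** We show that, for an absolute constant $K_3$,
$$s^2\,\mathrm{fat}(s)\le Kn\varepsilon^2\qquad\text{for all }s\ge K_3\varepsilon.\tag{B.7}$$
Suppose that $d_0\ge1$ points are shattered at a scale $s_0\ge K_3\varepsilon$. Let $\mathrm{fat}^\circ$ be the dimension restricted to these points. Choose $s\ge s_0$ so that $d=\mathrm{fat}^\circ(s)$ satisfies
$$2s^2d\ge\sup_{t\ge s_0}t^2\,\mathrm{fat}^\circ(t).$$
The supremum is finite and at least $s_0^2d_0$, so it suffices to bound $s^2d$.

Apply Lemma B.2 to $d$ points shattered at scale $s$. Among the points shattered by the subfamily, at least half have $w_i\ge0$, or at least half have $w_i\le0$. Negating all residuals leaves $\mathrm{UC}$ unchanged, so assume the former and keep those $d'\ge cd$ points. For every $A\subseteq[d']$, we then have a utility whose residual $r$ satisfies
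$$-K_2s\le r(z_i)\le w_i-s\quad(i\in A),\qquad r(z_i)\ge w_i+s\quad(i\notin A).$$
The first inequality holds because some member of the subfamily has positive residual at $z_i$.

Let $q=\lfloor d'/(2K_2+2)\rfloor$. If $q=0$, then $s^2d\le K\le Kn\varepsilon^2$. Otherwise, let $D$ be uniform on the $d'$ points, and take $|A|=q$.

The negative residuals have total magnitude at most $K_2sq$, while all the residuals sum to at least $(K_2+1)sq$. An optimal witness therefore has the form $g_A=r\mathbf 1\{v\in I\}$, with positive sign. The residuals outside $I$ have nonpositive sum, so at most $K_2q$ points of $[d']\setminus A$ lie outside $I$.

Let $B(A)$ consist of $A$ and all points outside $I$. Then $|B(A)|\le d'/2$, and
$$g_A(z_i)\le w_i\quad(i\in B(A)),\qquad g_A(z_i)\ge w_i+s\quad(i\notin B(A)).$$

A set of size at most $d'/2$ contains at most a $2^{-q}$ fraction of all $q$-subsets. There are thus at least $2^q$ distinct sets $B(A)$, and by Result 2 they shatter at least $cd'$ points. On those points, Lemma B.1 with $b_i=s$ and $m_i=1/d'$ gives
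$$c\,s\min\{1,\sqrt{d'/n}\}\le100\,\varepsilon.$$
For $K_3$ large, the minimum cannot equal $1$. This proves (B.7).

**Step 2: The anchored dimension.** Let $K_4\ge K_3$ be a large constant. Suppose, for a contradiction, that Definition 3.2 holds for some finite $d$ with
$$s\ge\gamma\ge K_4\varepsilon,\qquad s\gamma d\ge K_4n\varepsilon^2 .$$
By symmetry, take $\xi=\kappa=1$. Since $\gamma\le s\le2$, we have $d\ge K_4/(2\gamma)\ge K_4/4$.

The value $-r_u(z_0)$ lies in one of at most $2/\gamma\le2^{d/2}$ ranges $[\gamma',2\gamma')$, where $\gamma'\in\{\gamma,2\gamma,4\gamma,\dots\}$. Keep at least $2^{d/2}$ patterns sharing one range. By (B.7) and $s^2d\ge K_4n\varepsilon^2$, Lemma B.2 applies to them. It gives shattered points, which we relabel $z_*,z_1,\dots,z_{d'}$, with $d'\ge cd$.

Let $b_i$ be the smallest residual at $z_i$ in the subfamily, so that
$$s\le b_i\le r_u(z_i)\le(K_2+1)b_i .$$
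Keep only the utilities with $v_u(z_*)<v_u(z_0)$. They still realize every pattern on $z_1,\dots,z_{d'}$.

Define $D$ by the masses
$$m_0=\frac{\gamma}{4\gamma'}\ \text{ at }z_0,\qquad m_i=\frac{\gamma}{4(K_2+1)b_id'}\ \text{ at }z_i,$$
with the remaining mass, which is at least $1/2$, at $z_*$. For every retained utility, the contributions to the cumulative residual are as follows:

- the point $z_*$ contributes at least $\gamma/2$;
- the anchor contributes between $-\gamma/2$ and $-\gamma/4$;
- the points $z_1,\dots,z_{d'}$ make positive contributions with total at most $\gamma/4$.

Before the anchor, the path thus rises from $0$ to a height $a\ge\gamma/2$. From the anchor onward, it stays in $[a-\gamma/2,a]\subseteq[0,a]$, whether or not there are ties. So $r_u\mathbf 1\{v_u<v_u(z_0)\}$ is an optimal witness.

Lemma B.1, with $w_i=0$ and $b_i\ge s$, now gives
$$c\min\{\gamma,\sqrt{s\gamma d'/n}\}\le100\,\varepsilon .$$
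This is false for $K_4$ large. Together with (B.7), we obtain $V(K_4\varepsilon)\le Kn\varepsilon^2$. ∎

### B.4 Proofs for the Examples

**Example 3.6.** Let $F_k(p)$ be the total mass of the $k$ largest coordinates of $p$. Summation by parts gives
$$r_\theta(p,e_j)=\sum_{k<C}(\theta_k-\theta_{k+1})\big(\mathbf 1\{\mathrm{rank}(p,j)\le k\}-F_k(p)\big),$$
with nonnegative coefficients of total at most $2$.

Both terms in the parentheses form pointwise nondecreasing sequences $h_k$ of $[0,1]$-valued functions. For such a sequence, write $h_k=\int_0^1\mathbf 1\{h_k>t\}\,dt$. The sets are nested for each $t$, so Doob's inequality gives $\mathbb E\sup_k|\sum_{i\le d}\sigma_ih_k(z_i)|\le2\sqrt d$. Thus $\mathbb E\sup_\theta\sum_i\sigma_ir_\theta(z_i)\le8\sqrt d$. On $d$ points shattered at scale $s$, this expectation is at least $sd$. Hence $s^2\,\mathrm{fat}(s)\le64$.

The difference $v_\theta(z_i)-v_\theta(z_0)$ is linear in $\theta$, so $\mathrm{anc}(s,\gamma)\le C$. Moreover, $r_\theta\le\theta_1-v_\theta\le2\eta$ on $\mathcal Z$. An anchored configuration needs a positive residual of size at least $\gamma$, so $\mathrm{anc}(s,\gamma)=0$ for $\gamma>2\eta$. This proves the upper bound on $V$.

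For the lower bound, let $p^0$ have strictly decreasing positive coordinates with $p_1^0=1-\eta/2$. Put $x_i=e_{i+1}-2e_{i+2}+e_{i+3}$ for $i\in[C-3]$. For small $t>0$, take
$$z_0=(p^0,e_1),\qquad z_i=(p^0+tx_i,e_2).$$
Start from $\theta_1=1$ and $\theta_j=-j/(C+1)$ for $j\ge2$, so that $\langle\theta,x_i\rangle=0$. The $x_i$ are linearly independent. Small perturbations of $\theta_2,\dots,\theta_C$ therefore give $v_\theta(z_i)-v_\theta(z_0)=t\langle\theta,x_i\rangle$ every sign pattern, while keeping these coordinates decreasing and in $[-1,0]$.

For these utilities, $1-\eta\le v_\theta\le1-\eta/2$ at all the points. Hence $r_\theta(z_0)\ge\eta/2$ and $r_\theta(z_i)\le-1/2$, so $\mathrm{anc}(1/2,\eta/2)\ge C-3$.

Finally, on these points the functions $r_\theta\mathbf 1\{v_\theta\le v_\theta(z_0)\}$ realize every pattern of values that are either $0$ or at most $-1/2$. Under the uniform distribution on $z_1,\dots,z_{C-3}$, Khintchine's inequality gives $\mathfrak R_n(\mathcal G_{\mathcal U})\ge c\min\{1,\sqrt{C/n}\}$.

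**Example 3.7.** Linear and rank-based utilities agree on sorted predictions. The configuration above with $\eta=1/2$ therefore gives $n^*(\varepsilon)+\varepsilon^{-2}\ge c(C-3)/\varepsilon^2$ for all three classes.

Next take $\theta=e_1$ and a fixed prediction with $p_1=3/4$. Let $Y=e_1$ with probability $q$, and $Y=e_2$ otherwise, so that $\mathrm{UC}=|q-3/4|$. An $\varepsilon$-accurate estimator distinguishes $q=1/2$ from $q=1/2+3\varepsilon$, which takes $c\log(1/\delta)/\varepsilon^2$ samples. Combining the two bounds proves the lower bound.

For the upper bound, the subgraphs of $\mathcal G_{\mathcal U}$ are a fixed Boolean combination of four linear inequalities in $C+2$ parameters (Hegazy et al., 2025, proofs of Proposition B.8 and Corollary B.10). By Result 2, their VC dimension is $O(C)$. A class bounded by $2$ whose subgraphs have VC dimension $d\ge1$ satisfies $\mathbb E\sup_g|(S-D)(g)|\le K\sqrt{d/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Now apply (A.2).

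**Example 3.8.** At any point, $\sum_j|r_{u_j}|\le2$, so at most $2/s$ utilities have $|r_{u_j}|\ge s$ there. Under either definition, shattering $d$ points requires at least $2^{d-1}$ such utilities at $z_1$. Both dimensions are thus at most $1+\log_2(2/s)$ for $s\le1$, and they vanish for $s>1$. Hence $V\le2$.

**Example 3.9.** Here $v_{u_b}=b$, and the residual $-\mathbf 1\{p_j=0\}$ is nonpositive and independent of $b$. Both dimensions vanish. Let $p$ have a nonatomic law on the face $p_1=0$, and let $Y=e_1$. Then $\mathcal G_{\mathcal U}$ realizes every vector in $\{-1,0\}^n$ on the sample, so $\mathfrak R_n(\mathcal G_{\mathcal U})=1/2$.

**Example 3.10.** The residual is $\frac12(\mathbf 1\{y=e_1\}-p_1)$, and $v_{u_b}=b(p_1)+p_1/2$. Take the anchor with $p_1=1/2$ and $y=e_2$. Take any finite number of points with distinct $p_1<1/2$ and $y=e_1$. Small perturbations of $b(x)=1/4-x/2$ put these points and the anchor in any order. ∎

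### B.5 Proof of Theorem 4.1

Let $T=\mathbb E_{u\sim\mathcal D_{\mathcal U}}|\mathrm{UC}(S,u)-\mathrm{UC}(D,u)|$. By Result 1 and Fubini's theorem, $\mathbb ET\le16/\sqrt n$. By McDiarmid's inequality, with probability at least $1-\delta_S$,
$$T\le\big(16+\sqrt{8\log(1/\delta_S)}\big)/\sqrt n.$$

Let $F_S$ be the CDF of $\mathrm{UC}(S,u)$ given $S$. Then
$$\|F-F_S\|_{L^2}^2\le\int_0^2|F-F_S|\le\mathbb E_u\int_0^2\big|\mathbf 1\{\mathrm{UC}(D,u)\le t\}-\mathbf 1\{\mathrm{UC}(S,u)\le t\}\big|\,dt=T .$$
As in Hegazy et al., the DKW inequality (Massart, 1990) gives $\|F_S-\widehat F\|_\infty\le\sqrt{\log(2/\delta_M)/(2M)}$ with probability at least $1-\delta_M$. The $L^2([0,2])$ norm is at most $\sqrt2$ times the sup norm, and the triangle inequality proves the bound.

For optimality, let $\mathcal D_{\mathcal U}$ be the point mass at the utility $\theta=e_1$ used for Example 3.7. Compare $q=1/2$ with $q=1/2+c/\sqrt n$. For small $c$, the two sample laws are within total variation distance $1/10$. The two CDFs are at $L^2$ distance $\sqrt c\,n^{-1/4}$. Under one of the two laws, any estimator therefore errs by at least half this distance with probability at least $9/20$. ∎
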